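# A gap condition on the weights of an extragradient method for fixed point and variational inequality problems in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a viscosity extragradient method for a variational inequality and the fixed point problem of an asymptotically nonexpansive mapping $T$ with constants $k_n$ in a real Hilbert space. We assume that a common solution exists, that $T$ is weakly asymptotically regular, and that the weights $\alpha_n$ tend to zero and have divergent sum. Strong convergence is proved under two further conditions. The first is a gap condition, which prevents the weights from concentrating on sparse sets of indices. The second is that $k_n-1$ is on average at most $\theta\alpha_n$ for some $\theta<1-\rho$, where $\rho$ is the contraction constant. If $\inf n^\gamma\alpha_n>0$ for some $\gamma<1$, the gap condition is also necessary for convergence for all data, even for nonexpansive, asymptotically regular mappings. In particular, a theorem of Kumar, Osward and Sangago, which has no such condition, is false as stated. An example shows that $\theta=1-\rho$ cannot be allowed in general. Two applications are given.

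## 1. Introduction

Many equilibrium and optimization models ask for a point that solves a variational inequality and is also fixed by a given mapping. Such a point is commonly approximated by alternating projected steps, applications of the mapping and small steps towards a contraction. This paper concerns the choice of the weights of those small steps.

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set and $P_C$ the metric projection onto $C$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. A mapping $f:C\to C$ is a *$\rho$-contraction* if it is Lipschitz with constant $\rho\in(0,1)$. Following Goebel and Kirk [6], we call $T:C\to C$ *asymptotically nonexpansive* with constants $k_n\ge1$ if $k_n\to1$ and
$$\|T^nx-T^ny\|\le k_n\|x-y\|\qquad(x,y\in C,\ n\in\mathbb N).$$
Its fixed point set is $F(T)$. It is *asymptotically regular* if $T^{n+1}x-T^nx\to0$ for each $x\in C$, and *weakly asymptotically regular* if $T^{n+1}x-T^nx\rightharpoonup0$ for each $x\in C$.

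A mapping $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. It is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if this inner product is at least $\alpha\|Ax-Ay\|^2$. We write
$$VI(C,A)=\{p\in C:\langle Ap,y-p\rangle\ge0\ \text{for all } y\in C\},\qquad \Omega=F(T)\cap VI(C,A).$$

The extragradient method goes back to Korpelevich [10]. Takahashi and Toyoda [19] and Nadezhkina and Takahashi [13] combined projected and extragradient steps with a nonexpansive mapping and obtained weak convergence to a point of $\Omega$. Strong convergence can be enforced by the iteration of Halpern [8] or its viscosity form, due to Moudafi [12]. Halpern showed that the weights must satisfy
$$\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty.\tag{1.1}$$
These conditions suffice for averaged mappings [17], but not for all nonexpansive mappings [18]. The usual additional assumptions are $\sum|\alpha_{n+1}-\alpha_n|<\infty$ (Wittmann [20]) or $\alpha_{n+1}-\alpha_n=o(\alpha_n)$ (Xu [21]).

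In 1991, Schu [15] treated an anchored iteration with the powers $T^n$ under a strengthened form of asymptotic regularity. Viscosity extragradient methods for asymptotically nonexpansive mappings were later studied by Petruşel, Sahu and Sagar [14] and by Ceng, Petruşel, Wen and Yao [4]. Typical hypotheses in this literature are $k_n-1=o(\alpha_n)$ and regularity along the iterates, such as $T^nx_n-T^{n+1}x_n\to0$.

Kumar, Osward and Sangago [11] considered the scheme
$$\begin{cases}x_1\in C,\quad y_n=P_C(x_n-\lambda_nAx_n),\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nP_C(y_n-\lambda_nAy_n),\end{cases}\tag{1.2}$$
and asked only for pointwise asymptotic regularity.

**Statement 1.1** ([11, Theorem 3.1]). *Let $f$ be a $\rho$-contraction, $A$ be $\alpha$-inverse strongly monotone, and $T$ be asymptotically nonexpansive and asymptotically regular, with $\Omega\ne\emptyset$. Suppose that $\{\alpha_n\}\subset[0,1]$ satisfies (1.1), that $0<a\le\lambda_n\le b<2\alpha$, that $\lambda_{n+1}-\lambda_n\to0$ and that $(k_n-1)/\alpha_n\to0$. Then the sequence (1.2) converges strongly to the point $x^*=P_\Omega f(x^*)$.*

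The argument in [11] applies pointwise asymptotic regularity along a moving sequence. We show that Statement 1.1 is in fact false, and we identify a condition on the weights that repairs it. This *gap condition* says, roughly, that sets of indices $n_1<n_2<\cdots$ with bounded $\sum1/(n_{i+1}-n_i)$ carry a vanishing part of the weight (Definition 2.1). Our results are as follows.

1. With the gap condition added, Statement 1.1 holds under weaker hypotheses (Theorem 3.1). Weak asymptotic regularity is enough, and $\lambda_{n+1}-\lambda_n\to0$ is not needed. The assumption on $k_n$ becomes an averaged form of $\limsup(k_n-1)/\alpha_n<1-\rho$. The theorem also covers arbitrary exponents $m_n\to\infty$ and, with Korpelevich's step, monotone Lipschitz operators.

2. For weights satisfying (1.1) and $\inf n^\gamma\alpha_n>0$ for some $\gamma\in(0,1)$, Statement 1.1 holds for all data if and only if the gap condition holds (Theorem 3.3 and Corollary 3.4). Among such weights, $\alpha_n=o(n^{-\gamma/2})$ is sufficient however they oscillate, while $\alpha_n=O(n^{-\gamma/2})$ is not. For the exponents $m_n=2^n$, the gap condition is necessary without the lower bound.

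3. The constant $1-\rho$ cannot be improved for general sequences: the iterates can be unbounded when $k_n-1=(1-\rho)\alpha_n$ (Theorem 3.6).

A ratio bound of the kind in item 1 was used by Shioji and Takahashi [16] for implicit approximants built on Cesàro means. Our main tool is a recurrence lemma (Lemma 2.6), which replaces the customary estimate of $\|x_{n+1}-x_n\|$. Its last step adapts the almost orthogonality argument of the Blum–Hanson theorem [1].

## 2. Preliminaries

In this section $\{\alpha_n\}\subset[0,1]$ satisfies (1.1). Intervals of indices are intervals of integers, and $T^0=I$. For a finite set $E=\{n_1<\dots<n_r\}\subset\mathbb N$ put
$$\mu(E)=\sum_{n\in E}\alpha_n,\qquad c(E)=\sum_{i=1}^{r-1}\frac1{n_{i+1}-n_i}.$$

**Definition 2.1.** A *window* is a finite interval $J\subset\mathbb N$ with $\mu(J)\le1$. The weights satisfy the *gap condition* if, for every $K>0$,
$$\lim_{N\to\infty}\ \sup\{\mu(E):\ E\subset[N,\infty),\ E\text{ lies in a window},\ c(E)\le K\}=0.$$
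A set $B\subset\mathbb N$ is *negligible* if $\mu(B\cap J)\to0$ as $\min J\to\infty$, uniformly over windows $J$.

Finite sets are negligible, and so are subsets and finite unions of negligible sets. If $\inf n^\gamma\alpha_n>0$ with $0<\gamma\le1$, comparison with an integral shows that
$$\text{every window }[N,N+W]\text{ has }W=O(N^\gamma).\tag{2.1}$$

**Lemma 2.2.** *Each of the following implies the gap condition:*

(a) $\sum|\alpha_{n+1}-\alpha_n|<\infty$;

(b) $\alpha_{n+1}-\alpha_n=o(\alpha_n)$;

(c) *$\inf n^\gamma\alpha_n>0$ and $\alpha_n=o(n^{-\gamma/2})$ for some $\gamma\in(0,1]$.*

*Proof.* Let $E=\{n_1<\dots<n_r\}$ satisfy $c(E)\le K$, and suppose that $J=[n_1,n_r]$ is a window. Fix $\ell\in\mathbb N$. All but at most $K\ell+1$ elements $n\in E$ are followed by a gap of length at least $\ell$. For these $n$ the intervals $[n,n+\ell)$ are disjoint subsets of $J$, and
$$\alpha_n\le\frac1\ell\,\mu([n,n+\ell))+\sum_{j=n}^{n+\ell-1}|\alpha_{j+1}-\alpha_j|.$$
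Hence
$$\mu(E)\le(K\ell+1)\max_{n\in J}\alpha_n+\frac1\ell+\sum_{j\in J}|\alpha_{j+1}-\alpha_j|.$$
Under (a) or (b), let $n_1\to\infty$ and then $\ell\to\infty$.

Under (c), the Cauchy–Schwarz inequality and (2.1) give $(r-1)^2\le K(n_r-n_1)=O(n_1^\gamma)$. Therefore $\mu(E)\le r\max_{n\ge n_1}\alpha_n\to0$. ∎

**Lemma 2.3.** *Let $d_n,q_n\ge0$, let $\{\beta_n\}$ be bounded, and suppose that $d_{n+1}\le q_nd_n+\alpha_n\beta_n$. Suppose also that there are $K\ge1$ and $\delta>0$ with $\prod_{n\in J}q_n\le Ke^{-\delta\mu(J)}$ for all finite intervals $J$. Then $\{d_n\}$ is bounded. If moreover $\{n:\beta_n\ge\eta\}$ is negligible for every $\eta>0$, then $d_n\to0$.*

*Proof.* Let $J_{n,h}=\{j\le n:h\le\mu((j,n])<h+1\}$ for $h=0,1,\dots$. Iterating the inequality gives
$$d_{n+1}\le Ke^{-\delta\mu([1,n])}d_1+K\sum_{h\ge0}e^{-\delta h}\sum_{j\in J_{n,h}}\alpha_j\beta_j^+ .$$
A nonempty $J_{n,h}$ is the union of at most two windows, namely its first element and the rest. So the inner sums are uniformly bounded, which proves the first claim. For fixed $h$ we have $\min J_{n,h}\to\infty$ as $n\to\infty$. Under the additional hypothesis each inner sum therefore tends to $0$, and dominated convergence finishes the proof. ∎

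We treat two kinds of extragradient step. Given $x\in C$ and $\lambda\in[a,b]$, put $y=P_C(x-\lambda Ax)$ and define $z$ as follows.

**(A1)** $A$ is $\alpha$-inverse strongly monotone, $0<a\le b<2\alpha$, and $z=P_C(y-\lambda Ay)$.

**(A2)** $A$ is monotone and $L$-Lipschitz, $0<a\le b<1/L$, and $z=P_C(x-\lambda Ay)$.

In both cases $A$ is monotone and Lipschitz. By Minty's lemma, a point $p\in C$ lies in $VI(C,A)$ if and only if $\langle Av,v-p\rangle\ge0$ for all $v\in C$. In particular $VI(C,A)$ is closed and convex. The next two lemmas are known; for the second see [2, 3, 6, 7].

**Lemma 2.4.** *Assume (A1) or (A2).*

(a) *There is $\nu>0$ such that, for all $x\in C$, $\lambda\in[a,b]$ and $p\in VI(C,A)$,*
$$\|z-p\|^2\le\|x-p\|^2-\nu\|x-y\|^2,\qquad\|z-x\|\le2\|x-y\|.$$

(b) *If $x_i\in C$, $\lambda_i\in[a,b]$, $x_i\rightharpoonup w$ and $x_i-P_C(x_i-\lambda_iAx_i)\to0$, then $w\in VI(C,A)$.*

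*Proof.* (a) In case (A1) put $d=Ax-Ap$. Since $p=P_C(p-\lambda Ap)$ and $P_C$ is firmly nonexpansive,
$$\begin{aligned}\|y-p\|^2&\le\|x-p-\lambda d\|^2-\|x-y-\lambda d\|^2\\&\le\|x-p\|^2-\|x-y\|^2-2\lambda\alpha\|d\|^2+2\lambda\|d\|\|x-y\|\\&\le\|x-p\|^2-\Big(1-\frac b{2\alpha}\Big)\|x-y\|^2.\end{aligned}$$
As $P_C(I-\lambda A)$ is nonexpansive, $\|z-p\|\le\|y-p\|$ and $\|z-y\|\le\|y-x\|$.

In case (A2) use Korpelevich's inequality $\|z-p\|^2\le\|x-p\|^2-(1-\lambda^2L^2)\|x-y\|^2$ (see [10, 13]) and the bound $\|z-y\|\le\lambda L\|x-y\|$.

(b) Put $y_i=P_C(x_i-\lambda_iAx_i)$. For $v\in C$,
$$\langle Av,v-y_i\rangle\ge\langle Ay_i,v-y_i\rangle\ge\big\langle Ay_i-Ax_i+\lambda_i^{-1}(x_i-y_i),\,v-y_i\big\rangle\to0 .$$
Thus $\langle Av,v-w\rangle\ge0$, and Minty's lemma applies. ∎

**Lemma 2.5.** *Let $T:C\to C$ be asymptotically nonexpansive with $F(T)\neq\emptyset$.*

(a) *$F(T)$ is closed and convex.*

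(b) *If $u_i\in C$ and $T^ju_i\rightharpoonup p$ as $i\to\infty$ for every $j\ge0$, then $p\in F(T)$.*

(c) *If $T$ is weakly asymptotically regular, then every orbit $\{T^nx\}$ converges weakly to a fixed point.*

*Proof.* Since $T$ is continuous, $F(T)$ is closed, and $T^nx\to x$ implies $Tx=x$. If $p,q\in F(T)$ and $x=tp+(1-t)q$ with $0\le t\le1$, then $\|T^nx-x\|^2\le(k_n^2-1)t(1-t)\|p-q\|^2$. This proves (a).

For (b), put $h_j=\limsup_i\|T^ju_i-p\|^2$. Then $h_{j+s}+\|p-T^sp\|^2\le k_s^2h_j$. Letting $s\to\infty$ shows first that $h_s\to h:=\inf_jh_j$, and then that $\limsup_s\|p-T^sp\|^2\le h_j-h$ for all $j$. Hence $T^sp\to p$.

In (c), every weak cluster point of the orbit is fixed, by (b). For $p\in F(T)$ we have $\limsup_n\|T^nx-p\|\le\|T^jx-p\|$ for all $j$, so $\lim_n\|T^nx-p\|$ exists. If $p,q$ are weak cluster points, it follows that $\langle T^nx,p-q\rangle$ converges, and so $p=q$. ∎

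The next lemma shows that if a long approximate orbit returns many times to the same asymptotic state, then the weak limit of that state is a fixed point.

**Lemma 2.6.** *Let $T:C\to C$ be asymptotically nonexpansive and weakly asymptotically regular, with $F(T)\ne\emptyset$. For each $l\in\mathbb N$, let points $u_i^l$ of a fixed bounded subset of $C$ and integers $t_i^l$ be given for all large $i$. Assume that the following hold as $i\to\infty$.*

(a) *For $l<l'$, we have $t_i^{l'}-t_i^l\to\infty$ and $u_i^{l'}-T^{t_i^{l'}-t_i^l}u_i^l\to0$.*

(b) *For all $j,j'\ge0$ and all $l$, we have $T^ju_i^l\rightharpoonup w_j$ and $\langle T^ju_i^l,T^{j'}u_i^l\rangle\to\Gamma(j,j')$, where $w_j$ and $\Gamma(j,j')$ do not depend on $l$.*

*Then $w_0\in F(T)$.*

*Proof.* Write $u_i=u_i^1$. All the points $T^ju_i^l$ and $w_j$ lie in one bounded subset of $C$.

**Step 1: stationarity.** Let $p\in F(T)$. By (b), the limits
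$$r_j(p)=\lim_i\|T^ju_i^l-p\|,\qquad d_j(s)=\lim_i\|T^ju_i^l-T^{j+s}u_i^l\|$$
exist and do not depend on $l$. Given $j,j'\ge0$, put $\tau_i=t_i^2-t_i^1+j'-j$. By (a), $T^{j'+s}u_i^2-T^{\tau_i}(T^{j+s}u_i)\to0$ for each $s\ge0$, and $k_{\tau_i}\to1$. Hence $r_{j'}(p)\le r_j(p)$ and $d_{j'}(s)\le d_j(s)$. Since $j,j'$ are arbitrary, neither quantity depends on $j$.

**Step 2: $\{w_j\}$ converges weakly to a fixed point.** Put $h_j=\lim_i\|T^ju_i-w_j\|^2$. From $\|T^{j+s}u_i-T^sw_j\|\le k_s\|T^ju_i-w_j\|$ we get
$$h_{j+s}+\|w_{j+s}-T^sw_j\|^2\le k_s^2h_j .$$
Therefore $h_j\to h:=\inf_j h_j$, and $\limsup_s\|w_{j+s}-T^sw_j\|^2\le h_j-h$. By Lemma 2.5(c), $T^sw_j\rightharpoonup p_j\in F(T)$ as $s\to\infty$. Every weak cluster point $\bar w$ of $\{w_s\}$ thus satisfies $\|\bar w-p_j\|^2\le h_j-h$ for all $j$. So $\bar w=\lim_jp_j$ is unique and belongs to $F(T)$.

The hypotheses are invariant under translation, so we may assume $\bar w=0$. With $r=r_0(0)$, Step 1 then gives
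$$w_j\rightharpoonup0,\qquad\|w_j\|\le r,\qquad\Gamma(j,j)=r^2,\qquad\Gamma(j+1,j'+1)=\Gamma(j,j').\tag{2.2}$$
It remains to prove that $w_0=0$.

**Step 3: correlations of the $w_j$.** Square the inequality $\|T^{j+s}u_i-T^{j'+s}u_{i'}\|\le k_s\|T^ju_i-T^{j'}u_{i'}\|$. Let $i'\to\infty$ and then $i\to\infty$. This yields
$$r^2-\langle w_{j+s},w_{j'+s}\rangle\le k_s^2\big(r^2-\langle w_j,w_{j'}\rangle\big).$$
Letting $s\to\infty$, we see that for every $m\ge0$ the following limit exists and equals the supremum:
$$\beta(m):=\lim_j\langle w_j,w_{j+m}\rangle=\sup_j\langle w_j,w_{j+m}\rangle.\tag{2.3}$$

We claim that $\beta(m)\to0$. The kernel $\Gamma$ is positive semidefinite, so $\Gamma(j,j')=\langle\xi_j,\xi_{j'}\rangle$ for vectors $\xi_0,\xi_1,\dots$ spanning a dense subspace of a Hilbert space $Y$. By (2.2), $U\xi_j=\xi_{j+1}$ defines a linear isometry of $Y$. By weak lower semicontinuity of the norm, $V\xi_j=w_j$ defines a linear operator $V:Y\to H$ with $\|V\|\le1$. The limit
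$$\Phi(\xi,\xi')=\lim_j\langle VU^j\xi,VU^j\xi'\rangle$$
exists on the span of the $\xi_j$ by (2.3), hence on all of $Y$, and it is a bounded bilinear form.

Suppose that $\xi_m\rightharpoonup\xi$ along a subsequence. For each $j$, the vector $VU^j\xi$ is the weak limit of $w_{m+j}$ along that subsequence, so $VU^j\xi=0$. Hence $\beta(m)=\Phi(\xi_0,\xi_m)\to\Phi(\xi_0,\xi)=0$ along the subsequence. As $\{\xi_m\}$ is bounded, the claim follows.

**Step 4: conclusion.** Fix $N$ and put $s_i^l=t_i^{N+1}-t_i^l$ for $1\le l\le N$. With $s=s_i^l$, let $i'\to\infty$ in $\|T^su_i^l-T^su_{i'}\|^2\le k_s^2\|u_i^l-u_{i'}\|^2$. We obtain
$$\|T^su_i^l\|^2+r^2-2\langle T^su_i^l,w_s\rangle\le k_s^2\big(\|u_i^l\|^2+r^2-2\langle u_i^l,w_0\rangle\big).$$
Now let $i\to\infty$. By (a) and (2.2),
$$\liminf_i\langle u_i^{N+1},w_{s_i^l}\rangle\ge\|w_0\|^2 .$$
For $l\ne l'$ we have $|s_i^l-s_i^{l'}|\to\infty$, so Step 3 gives $\limsup_i\langle w_{s_i^l},w_{s_i^{l'}}\rangle\le0$. Summing over $l$, we find
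$$N\|w_0\|^2\le r\,\limsup_i\Big\|\sum_{l=1}^Nw_{s_i^l}\Big\|\le r^2\sqrt N .$$
Since $N$ is arbitrary, $w_0=0$. ∎

## 3. Main results

Let $\{\alpha_n\}\subset[0,1]$ and $\{\lambda_n\}\subset[a,b]$, and let $m_n$ be positive integers with $m_n\to\infty$. Starting from $x_1\in C$, define
$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\\ z_n=P_C(y_n-\lambda_nAy_n)\ \text{ in case (A1)},\qquad z_n=P_C(x_n-\lambda_nAy_n)\ \text{ in case (A2)},\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^{m_n}z_n.\end{cases}\tag{3.1}$$
Scheme (1.2) is case (A1) with $m_n=n$. If $\Omega\ne\emptyset$, then $\Omega$ is closed and convex, and the contraction $P_\Omega f$ has a unique fixed point $x^*$. It satisfies
$$\langle f(x^*)-x^*,p-x^*\rangle\le0\qquad(p\in\Omega).\tag{3.2}$$

**Theorem 3.1.** *Let $f:C\to C$ be a $\rho$-contraction and assume (A1) or (A2). Let $T:C\to C$ be asymptotically nonexpansive with constants $k_n$ and weakly asymptotically regular, and let $\Omega\ne\emptyset$. Suppose that*

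(i) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *there are $\theta\in[0,1-\rho)$ and $M\ge0$ such that, for every finite interval $J\subset\mathbb N$,*
$$\sum_{n\in J}(k_{m_n}-1)\le\theta\sum_{n\in J}\alpha_n+M;$$

(iii) *$\{\alpha_n\}$ satisfies the gap condition.*

*Then the sequence $\{x_n\}$ defined by (3.1) converges strongly to $x^*=P_\Omega f(x^*)$.*

Condition (ii) holds, for instance, if $\limsup(k_{m_n}-1)/\alpha_n<1-\rho$ or if $\sum(k_{m_n}-1)<\infty$.

*Proof.* Put
$$v_n=T^{m_n}z_n,\quad r_n=\|x_n-x^*\|,\quad e_n=\|x_n-y_n\|,\quad\varepsilon_n=k_{m_n}-1,\quad g=f(x^*)-x^*.$$

**Step 1: boundedness.** Let $q_n=1-(1-\rho)\alpha_n+\varepsilon_n$. By (ii), every finite interval $J$ satisfies
$$\prod_{n\in J}q_n\le e^Me^{-(1-\rho-\theta)\mu(J)}.\tag{3.3}$$
We have
$$x_{n+1}-x^*=\big[\alpha_n(f(x_n)-f(x^*))+(1-\alpha_n)(v_n-x^*)\big]+\alpha_ng,$$
and the bracket has norm at most $q_nr_n$ by Lemma 2.4(a). Using also $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, we get
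$$r_{n+1}\le q_nr_n+\alpha_n\|g\|,\qquad r_{n+1}^2\le q_n^2r_n^2+2\alpha_n\langle g,x_{n+1}-x^*\rangle.\tag{3.4}$$
By the first inequality and Lemma 2.3, $\{x_n\}$ is bounded. Hence so are $\{z_n\}$, $\{v_n\}$ and $\{f(x_n)\}$, and $x_{n+1}-v_n\to0$.

**Step 2: comparison with an orbit of $T$.** By convexity and Lemma 2.4(a), there is a constant $K_1$ with
$$r_{n+1}^2\le\alpha_n\|f(x_n)-x^*\|^2+k_{m_n}^2\|z_n-x^*\|^2\le r_n^2-\nu e_n^2+K_1(\alpha_n+\varepsilon_n).$$
Summing and using (ii), we see that $\sum_{n\in J}e_n^2$ is bounded uniformly over intervals $J$ with $\mu(J)\le2$. Put $\zeta_n=\alpha_n+e_{n+1}$. Then there is $K_2$ such that
$$\sum_{n\in J}\zeta_n^2\le K_2\qquad\text{for every window }J.\tag{3.5}$$
Moreover,
$$\|z_{n+1}-v_n\|\le2e_{n+1}+\alpha_n\|f(x_n)-v_n\|=O(\zeta_n).$$
Let $t_n=m_1+\dots+m_n$. The powers of $T$ are uniformly Lipschitz, so telescoping gives a constant $K_3$ such that, for $n<n'$,
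$$\|v_{n'}-T^{t_{n'}-t_n}v_n\|\le\sum_{j=n}^{n'-1}\|T^{t_{n'}-t_j}z_{j+1}-T^{t_{n'}-t_j}v_j\|\le K_3\sum_{j=n}^{n'-1}\zeta_j.\tag{3.6}$$

**Step 3: use of the gap condition.** We claim that if $B\subset\mathbb N$ is not negligible and $i\ge2$, then $B$ contains $i$ indices
$$i\le n^1<\dots<n^i\qquad\text{with}\qquad\sum_{n^1\le j<n^i}\zeta_j<\frac1i.\tag{3.7}$$

Suppose not, and let $J$ be a window with $\min J\ge i$. List $B\cap J$ in increasing order and split it into $i$ classes according to the position in the list modulo $i$. If $n<n'$ are consecutive members of one class, then $[n,n']$ contains more than $i$ elements of $B$. Hence $\sum_{n\le j<n'}\zeta_j\ge1/i$, and the Cauchy–Schwarz inequality gives
$$\frac1{n'-n}\le i^2\sum_{n\le j<n'}\zeta_j^2 .$$
By (3.5), each class $E$ satisfies $c(E)\le i^2K_2$. By (iii), $\mu(B\cap J)\to0$ as $\min J\to\infty$. Thus $B$ is negligible, a contradiction.

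**Step 4: for each $\eta>0$, the set $B=\{n:\langle g,v_n-x^*\rangle\ge\eta\}$ is negligible.** The points $T^jv_n$ lie in a closed ball $D$, centred at $0$ and of some radius $R$, of a separable closed subspace of $H$. In the weak topology $D$ is compact and metrizable. So
$$X=\prod_{j\ge0}D\times\prod_{j,j'\ge0}[-R^2,R^2]$$
is compact and metrizable. Fix a metric on $X$ and put
$$\pi_n=\Big((T^jv_n)_{j\ge0},\ (\langle T^jv_n,T^{j'}v_n\rangle)_{j,j'\ge0}\Big)\in X .$$

Suppose that $B$ is not negligible. For each $i\ge2$, cover $X$ by finitely many sets of diameter less than $1/i$. For one of them, say $X_i$, the set $\{n\in B:\pi_n\in X_i\}$ is not negligible. By Step 3 it contains indices $n_i^1<\dots<n_i^i$ satisfying (3.7).

Pass to a subsequence of the $i$ along which $\pi_{n_i^1}$ converges. Then $\pi_{n_i^l}$ has the same limit for every $l$. Hence the points $u_i^l=v_{n_i^l}$ satisfy hypothesis (b) of Lemma 2.6. With $t_i^l=t_{n_i^l}$, hypothesis (a) follows from (3.6), (3.7) and $m_n\to\infty$. Therefore $v_{n_i^1}\rightharpoonup w_0\in F(T)$.

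We also have $x_{n_i^1+1}\rightharpoonup w_0$ and $e_{n_i^1+1}<1/i$. So $w_0\in VI(C,A)$ by Lemma 2.4(b). Thus $w_0\in\Omega$ and $\langle g,w_0-x^*\rangle\ge\eta$, which contradicts (3.2).

**Step 5: convergence.** Put $\beta_n=2\langle g,x_{n+1}-x^*\rangle$. Since $x_{n+1}-v_n\to0$, Step 4 shows that $\{n:\beta_n\ge\eta\}$ is negligible for each $\eta>0$. By (3.3), Lemma 2.3 applies to the second inequality in (3.4) and gives $r_n\to0$. ∎

**Remark 3.2.** Condition (iii) can be omitted in two cases.

(a) Suppose that $A=0$. Then $\zeta_n=\alpha_n$, so each class in Step 3 has at most $i+1$ elements, and its weight tends to zero by (i).

(b) Suppose that $T^{m_n+1}z_n-T^{m_n}z_n\to0$. This holds when the asymptotic regularity of $T$ is uniform on bounded sets. By Lemma 2.5(b), all weak cluster points of $\{v_n\}$ are then fixed by $T$. By Lemma 2.4(b) and (3.2), $e_{n+1}$ is bounded away from zero for large $n$ in the set $B$ of Step 4. By (3.5), the number of elements of $B$ in a window is bounded, so $B$ is negligible.

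Under pointwise asymptotic regularity, however, (iii) cannot be omitted. The mapping constructed below has orbits that converge weakly but not strongly, a phenomenon known from Genel and Lindenstrauss [5]. Its nonexpansiveness is the classical fact that Markov operators do not increase the Hellinger distance.

**Theorem 3.3.** *Let $\{\alpha_n\}\subset[0,1]$ satisfy (1.1) but not the gap condition. Assume that either*

(a) *$m_n=n$ and $\inf n^\gamma\alpha_n>0$ for some $\gamma\in(0,1)$, or*

(b) *$m_n=2^n$.*

*Then there are a separable Hilbert space $H$, a nonexpansive, asymptotically regular mapping $T:H\to H$ with $F(T)=\{0\}$, an orthogonal projection $A$ and a unit vector $u$ with the following property. For $C=H$, $f\equiv u$, $\lambda_n=1$ and $x_1=0$, the sequence (3.1) in case (A1) does not converge to $0$, even weakly.*

Here $A$ is $1$-inverse strongly monotone, $k_n=1$ and $\Omega=\{0\}$. In the construction, $T$ carries $u$ away to infinity. The projected steps slowly turn it onto a path along which $T$ brings it back to $u$ exactly at the next index of a sparse set.

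*Proof.* **Step 1: choice of the indices.** For $E=\{n_1<\dots<n_r\}$ put $g_i=n_{i+1}-n_i$. Define the *times* of $E$ by
$$\tau(i,l)=m_{n_i+1}+\dots+m_{n_i+l}\qquad(1\le i<r,\ 1\le l\le g_i).$$
For $\sigma\in\mathbb N$, call $(i,l)$ *$\sigma$-isolated* if $l<g_i$ and $|\tau(i,l)-\tau(i',l')|>\sigma$ for all other pairs $(i',l')$.

We claim that there are $K,\eta>0$ such that, for every $\sigma$, there are sets $E$ lying in windows, with $\min E$ arbitrarily large, for which
$$c(E)\le K,\qquad\mu(E)\ge\eta,\qquad g_i\ge\sigma+4\quad(i<r),\tag{3.8}$$
and for which, for each $i<r$, at least $g_i/2$ of the pairs $(i,l)$ are $\sigma$-isolated.

Since the gap condition fails, there are $K,\eta>0$ and sets $E$ lying in windows, with $\min E$ arbitrarily large, such that $c(E)\le K$ and $\mu(E)\ge2\eta$. Delete all $n_i$ with $g_i<\sigma+4$. There are at most $K(\sigma+4)$ of them, and their removal does not increase $c(E)$. So (3.8) holds for the remaining set when its least element $N=n_1$ is large.

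In case (b), the times $\tau(i,l)=2^{n_i+l+1}-2^{n_i+1}$ are distinct multiples of $2^N$. Every pair with $l<g_i$ is therefore $\sigma$-isolated for large $N$.

In case (a), put $W=n_r-n_1$. Then $W\ge\sigma$, and $W=O(N^\gamma)$ by (2.1). We have $2\tau(i,l)=l(2n_i+l+1)$, where the second factor lies in $[2N,2N+2W]$. Fix $i$, and suppose that $l<g_i$ and that $(i,l)$ is not $\sigma$-isolated. Then
$$l'(2n_{i'}+l'+1)=l(2n_i+l+1)+2s\tag{3.9}$$
for some other pair $(i',l')$ and some integer $s$ with $|s|\le\sigma$. Put $d=l-l'$. If $d=0$, then $l(n_{i'}-n_i)=s$, which forces $i'=i$ by (3.8). So $d\neq0$. From (3.9),
$$d(2n_{i'}+l'+1)=l\big[(2n_{i'}+l'+1)-(2n_i+l+1)\big]-2s,$$
and hence $|d|\le2Wg_i/N$. Reducing (3.9) modulo $l'$ shows that $l'$ divides
$$\Delta=d(2n_i+d+1)+2s .$$
Since $0<|d|\le W$, we have $0<|\Delta|\le N^3$ for large $N$. For every $\epsilon>0$, an integer $m\ge1$ has $O(m^\epsilon)$ divisors [9, Theorem 315]. So for given $s$ and $d$ there are $O(N^{(1-\gamma)/2})$ possible values of $l'$, and $l=l'+d$. The number of such $l$ is thus at most
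$$(2\sigma+1)\,\frac{4Wg_i}N\,O(N^{(1-\gamma)/2})=g_i\,O(N^{-(1-\gamma)/2}),$$
with an implied constant independent of $i$ and $E$. For large $N$, at least $g_i-1-g_i/4\ge g_i/2$ pairs remain. The claim is proved.

Now choose successively an integer $h_1=1$, a set $E_1$, an integer $h_2$, a set $E_2$, and so on. The set $E_j$ is given by the claim with $\sigma=j$ and $\min E_j>h_j$. The integer $h_{j+1}$ exceeds $\tau+j+2$ for every time $\tau$ of $E_j$. We also arrange that $\alpha_n\le1/2$ for $n\ge\min E_1$. Then
$$h_j<\tau<\tau+j+2<h_{j+1}\qquad\text{for every time }\tau\text{ of }E_j.\tag{3.10}$$
When $j$ is fixed, the symbols $n_i$, $g_i$, $r$ and $\tau(i,l)$ refer to $E_j$, and "isolated" means "$j$-isolated".

**Step 2: the mapping $T$.** Let $S$ consist of the integers $0,1,2,\dots$ together with, for each $j$ and each $i<r$, a path of additional states $(j,i,t)$, $0\le t<\tau(i,g_i)$. Consider the following Markov chain on $S$.

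- From $h_j$ it moves to $h_j+1$ or to $h_j+2$, each with probability $1/2$.
- From any other integer $s$ it moves to $s+1$.
- From $(j,i,t)$ it moves to $(j,i,t+1)$, except that from the last state of each path it moves to $0$.

Let $p(s',s)$ be the transition probabilities, and put $(\Pi\varphi)(s)=\sum_{s'}p(s',s)\varphi(s')$ for $\varphi\in\ell^1(S)$. Let $H=\ell^2(S)$, with unit vectors $\chi_s$. Put $u=\chi_0$ and
$$Tx=\big(\Pi(x^2)\big)^{1/2},$$
where squares and roots are taken coordinatewise. By the triangle inequality in a weighted $\ell^2$ space,
$$|Tx(s)-Ty(s)|^2\le\sum_{s'}p(s',s)|x(s')-y(s')|^2 .$$
Summing over $s$ shows that $T$ is nonexpansive. Also $T^tx=(\Pi^t(x^2))^{1/2}$ for $t\ge1$, so
$$\|T^{t+1}x-T^tx\|^2\le\|(\Pi^{t+1}-\Pi^t)(x^2)\|_1 .$$

To prove asymptotic regularity it suffices, by linearity and density, to show that $\|(\Pi^{t+1}-\Pi^t)\chi_s\|_1\to0$ for each $s\in S$. Every path leads to $0$, so we may take $s$ to be an integer. This norm is nonincreasing in $t$.

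Let $j_0$ be the number of the $h_j$ below $s$. For $j>j_0$ take $t=h_j+1-s$. By (3.10), at time $t$ the chain started at $s$ has passed through $h_{j_0+1},\dots,h_j$ and has not reached $h_{j+1}$. Its law is therefore that of $h_j+1$ plus a binomial variable with parameters $j-j_0$ and $1/2$. Its law at time $t+1$ is the translate by one. The $\ell^1$ distance between the two laws is twice the largest binomial probability, which tends to $0$ as $j\to\infty$. Thus $T$ is asymptotically regular.

The chain visits each state at most once. So $\Pi^t\varphi\to0$ coordinatewise for every $\varphi\in\ell^1(S)$, and $F(T)=\{0\}$. Finally, by (3.10), for each time $\tau$ of $E_j$ the vector $T^\tau u$ is a nonnegative unit vector supported in $[\tau,\tau+j]$.

**Step 3: the operator $A$.** Fix $j$ and $i<r$. For $0\le t<\tau(i,g_i)$ and $0\le\phi\le\pi/2$, define the nonnegative unit vector
$$\psi(t,\phi)=\cos\phi\;T^tu+\sin\phi\;\chi_{(j,i,t)} .$$
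Then $T\psi(t,\phi)=\psi(t+1,\phi)$ if $t+1<\tau(i,g_i)$, and $T\psi(\tau(i,g_i)-1,\pi/2)=u$.

Let $l_1<\dots<l_\ell$ be the values of $l$ for which $(i,l)$ is isolated. Thus $\ell\ge g_i/2\ge2$. Put $\phi_q=q\pi/(2\ell)$ for $0\le q\le\ell$. For $1\le q\le\ell$ and $\tau=\tau(i,l_q)$, consider the *block*
$$[\tau,\tau+j]\cup\{(j,i,\tau)\}\subset S$$
and the vector $\psi(\tau,\phi_q)$, which is supported in it. By isolation and (3.10), the blocks obtained from all $j,i,q$ are pairwise disjoint.

Let $Q$ act on the coordinates of each block as the orthogonal projection onto the line spanned by its vector, and as the identity on all other coordinates. Then $Q$ is an orthogonal projection with nonnegative matrix entries, and
$$Qu=u,\qquad Q\psi(\tau(i,l_q),\phi_{q-1})=\cos\frac\pi{2\ell}\;\psi(\tau(i,l_q),\phi_q).$$
If $l<g_i$ and $(i,l)$ is not isolated, then the support of $\psi(\tau(i,l),\phi)$ meets no block, so $Q$ fixes this vector. Following $u=\psi(0,0)$ through the steps $n_i+1,\dots,n_{i+1}$, we obtain
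$$(T^{m_{n_{i+1}}}Q)\cdots(T^{m_{n_i+1}}Q)\,u=\Big(\cos\frac\pi{2\ell}\Big)^{\ell}u\ge e^{-5/g_i}u.\tag{3.11}$$
The inequality is coordinatewise and uses $\cos\phi\ge e^{-\phi^2}$ for $0\le\phi\le\pi/4$. Put $A=I-Q$.

**Step 4: failure of convergence.** With these data, (3.1) reads
$$x_{n+1}=\alpha_nu+(1-\alpha_n)T^{m_n}Qx_n .$$
On the cone of nonnegative vectors, $T$ and $Q$ are order preserving and positively homogeneous. In particular $x_n\ge0$ for all $n$.

Fix $j$ and put $s_i=\langle x_{n_i+1},u\rangle$. Then $s_1\ge\alpha_{n_1}$ and $x_{n_i+1}\ge s_iu$. So (3.11) gives
$$s_{i+1}\ge\alpha_{n_{i+1}}+e^{-5/g_i}\,s_i\prod_{n_i<n\le n_{i+1}}(1-\alpha_n).$$
Here $1-\alpha_n\ge e^{-2\alpha_n}$, and $E_j$ lies in a window. Hence, by (3.8),
$$\langle x_{\max E_j+1},u\rangle=s_r\ge e^{-5K-2}\mu(E_j)\ge e^{-5K-2}\eta .$$
This holds for every $j$, so $\{x_n\}$ does not converge weakly to $0$. ∎

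**Corollary 3.4.** *Let $\{\alpha_n\}\subset[0,1]$ satisfy $\alpha_n\to0$ and $\inf n^\gamma\alpha_n>0$ for some $\gamma\in(0,1)$. The conclusion of Statement 1.1 holds for all $H,C,T,A,f,\{\lambda_n\},x_1$ satisfying its hypotheses if and only if $\{\alpha_n\}$ satisfies the gap condition.*

*Proof.* Theorem 3.1 gives sufficiency. The data of Theorem 3.3(a) satisfy all the hypotheses of Statement 1.1, which gives necessity. ∎

**Example 3.5.** Let $0<\gamma<1$. For each large $N=2^j$ put $g=\lfloor N^{\gamma/2}/2\rfloor$ and $E_N=\{N+g,N+2g,\dots,N+g^2\}$. Let $\alpha_n=n^{-\gamma/2}$ on the sets $E_N$, and $\alpha_n=n^{-\gamma}$ elsewhere. Then
$$\mu((N,N+g^2])\le\tfrac34,\qquad c(E_N)<1,\qquad\mu(E_N)\to\tfrac12 .$$
So the gap condition fails, and Statement 1.1 is false for these weights. In particular, $o$ cannot be replaced by $O$ in Lemma 2.2(c) when $\gamma<1$.

We do not know whether the lower bound on the weights can be removed from Theorem 3.3(a).

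We now turn to the constant in condition (ii).

**Theorem 3.6.** *For every $\rho\in(0,1)$ there are data for (1.2), with $C=H$, $\lambda_n=1$ and $A$ an orthogonal projection, such that*

(a) *$f$ is a $\rho$-contraction, and $\{\alpha_n\}$ satisfies (1.1) and $\sum|\alpha_{n+1}-\alpha_n|<\infty$;*

(b) *$T$ is linear, $T^nx\to0$ for every $x$, and $\|T^n\|\le k_n:=1+(1-\rho)\alpha_n$ for all $n$;*

(c) *$\{x_n\}$ is unbounded.*

*Thus Theorem 3.1 fails if $\theta=1-\rho$ is allowed in (ii).*

*Proof.* In $\mathbb R^2$ let $e=(1,0)$ and
$$B_\omega=\begin{pmatrix}\omega&-1\\1&-1\end{pmatrix},\qquad R_\omega(t)=\exp(tB_\omega)\qquad(\omega,t\ge0).$$
Since $\langle B_\omega x,x\rangle\le\omega\|x\|^2$, we have $\|R_\omega(t)\|\le\exp(\omega t)$. The eigenvalues of $B_0$ have real part $-1/2$. By continuity, there are $t_0,\omega_0>0$ such that $\|R_\omega(t_0)\|\le1/2$ and $\exp(\omega t_0)\le2$ for $\omega\le\omega_0$. For these $\omega$,
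$$\|R_\omega(t)\|\le2^{-\lfloor t/t_0\rfloor}\exp(\omega t_0)\qquad(t\ge0).\tag{3.12}$$

Put $\kappa=1-\rho$, $\delta_j=4^{-j}$ and $\varepsilon_0=1$. For $j=1,2,\dots$ make the following three choices in turn.

First choose $\omega_j\in(0,\omega_0]$ so that
$$\bar\varepsilon_j:=\exp(\omega_jt_0)-1\le\min\{\kappa\delta_j,\varepsilon_{j-1}\}.$$

Next choose $\tau_j\in(0,t_0]$ so small that $\langle R_{\omega_j}(t)e,e\rangle>0$ for $0\le t\le\tau_j$ and
$$\langle R_{\omega_j}(\tau_j)e,e\rangle>1+(1-\delta_j)\varepsilon_j,\qquad\text{where }\varepsilon_j:=\exp(\omega_j\tau_j)-1\le\bar\varepsilon_j .$$
This is possible because $\langle R_\omega(t)e,e\rangle=1+\omega t+O(t^2)$. Put $\beta_j=\varepsilon_j/\kappa$, so that $\beta_j\le\delta_j$.

Finally choose an interval $[p_j,q_j]$ of $N_j=\lceil1/(\delta_j\beta_j)\rceil$ integers, to the right of the earlier intervals, and put $T_j=R_{\omega_j}(\tau_j/q_j)$. If $q_j$ is large enough, then continuity and (3.12) give
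$$\langle T_j^ne,e\rangle\ge1+(1-\delta_j)\varepsilon_j\quad(p_j\le n\le q_j),\qquad\|T_i^n\|\le1\quad(i<j,\ n\ge p_j).$$

Let $H$ be the Hilbert sum of countably many copies of $\mathbb R^2$, and let $T=\bigoplus_jT_j$. By (3.12), $T^nx\to0$ for all $x$. Define
$$\kappa\alpha_n=\begin{cases}\bar\varepsilon_1,&n<p_1,\\ \varepsilon_j,&p_j\le n\le q_j,\\ \bar\varepsilon_j,&q_j<n<p_{j+1}.\end{cases}$$
We have $\|T_i^n\|\le1+\bar\varepsilon_i$ for all $n$, and $\|T_j^n\|\le1+\varepsilon_j$ for $n\le q_j$. Together with $\bar\varepsilon_{j+1}\le\varepsilon_j\le\bar\varepsilon_j$ and the bound on the earlier summands, this gives $\|T^n\|\le1+\kappa\alpha_n$.

On $[p_j,p_{j+1})$ the weights are at most $4^{-j}$ and change value at most once. So they tend to zero and have bounded variation. Their sum diverges because $N_j\beta_j\ge1$.

Let $Q$ be the orthogonal projection that keeps the first coordinate of each summand. Put $A=I-Q$, $f(x)=\rho x+(2^{-j}e)_{j\ge1}$ and $x_1=0$. Fix $j$, and let $s_n$ be the first coordinate of $x_n$ in the $j$th summand. Then
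$$s_{n+1}=2^{-j}\alpha_n+\big(\rho\alpha_n+(1-\alpha_n)\langle T_j^ne,e\rangle\big)s_n .$$
Thus $s_n\ge0$ for $n\le q_j$. For $p_j\le n\le q_j$, the coefficient of $s_n$ is at least
$$1-\kappa\beta_j+(1-\beta_j)(1-\delta_j)\kappa\beta_j\ge1-2\delta_j\beta_j .$$
Summing a geometric series, we obtain
$$\|x_{q_j+1}\|\ge s_{q_j+1}\ge\frac{2^{-j}}{2\delta_j}\Big(1-(1-2\delta_j\beta_j)^{N_j}\Big)\ge2^{j-1}\big(1-\exp(-2)\big).$$
Hence $\{x_n\}$ is unbounded. The last assertion follows because $\Omega=\{0\}$ and the gap condition holds by Lemma 2.2(a). ∎

Theorem 3.6 concerns general sequences $\{k_n\}$. We do not claim that $1-\rho$ is the best constant among monotone ones.

## 4. Applications

We give counterparts of the two applications in [11]. In both, $f$ is a $\rho$-contraction, $T$ is asymptotically nonexpansive and weakly asymptotically regular, and conditions (i)–(iii) of Theorem 3.1 hold with $m_n=n$.

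A mapping $S:C\to C$ is *$k$-strictly pseudocontractive*, where $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2\qquad(x,y\in C).$$

**Theorem 4.1.** *Under the assumptions of this section, let $S:C\to C$ be $k$-strictly pseudocontractive with $F(T)\cap F(S)\ne\emptyset$, and let $0<a\le\lambda_n\le b<1-k$. For $x_1\in C$ define*
$$y_n=(1-\lambda_n)x_n+\lambda_nSx_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^n\big((1-\lambda_n)y_n+\lambda_nSy_n\big).$$
*Then $x_n\to x^*=P_{F(T)\cap F(S)}f(x^*)$.*

*Proof.* Expanding the defining inequality shows that $A=I-S$ is $\frac{1-k}2$-inverse strongly monotone. Testing the variational inequality at $p$ with the point $Sp$ gives $VI(C,A)=F(S)$. Since $I-\lambda_nA$ maps $C$ into $C$, the scheme is (3.1) in case (A1). Apply Theorem 3.1. ∎

**Theorem 4.2.** *Under the assumptions of this section, with $C=H$, let $A:H\to H$ be monotone and $L$-Lipschitz with $F(T)\cap A^{-1}0\ne\emptyset$, and let $0<a\le\lambda_n\le b<1/L$. For $x_1\in H$ define*
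$$y_n=x_n-\lambda_nAx_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^n(x_n-\lambda_nAy_n).$$
*Then $x_n\to x^*=P_{F(T)\cap A^{-1}0}f(x^*)$.*

*Proof.* This is case (A2) of Theorem 3.1, because $VI(H,A)=A^{-1}0$. ∎
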